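# A sharp uniqueness criterion for differential inverse quasi-variational inequalities in finite dimensional spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniqueness for differential inverse quasi-variational inequalities in $\mathbb R^n$ with identity coupling. The mapping $h$ is smooth, Lipschitz and strongly monotone, and the projections onto the moving set are Lipschitz in the parameter. The monotonicity margin of the couple $(F,h)$ may decay like $\ell(1/r)^{-2}$ at distance $r$, where $\ell$ is continuous, nondecreasing and unbounded, and $\ell(s\ell(s))=O(\ell(s))$. We determine exactly when all such problems are uniquely solvable. If $h$ is not a gradient, the criterion is Osgood's, $\int^\infty ds/(s\,\ell(s)^2)=\infty$. If $h$ is a nonaffine gradient and $n\ge3$, the square is replaced by a composition: $\int^\infty ds/(s\,\ell(\ell(s)))=\infty$. In the remaining cases uniqueness always holds. Under these criteria the Euler scheme converges uniformly in both the state and the control.

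**Keywords:** Differential inverse quasi-variational inequality, monotone couple, uniqueness, Osgood condition, Euler time-stepping scheme.

**MSC:** 49J40, 34A12, 47H05.

## 1. Introduction

Inverse variational inequalities go back to He and Liu [7], and their quasi-variational form was studied in [1, 9]. Let $h,F:\mathbb R^n\to\mathbb R^n$ be mappings, let $K$ be a set-valued mapping with closed convex values, and let $q\in\mathbb R^n$. The problem is to find $u$ such that
$$q+F(u)\in K(u),\qquad \langle h(u),\,y-q-F(u)\rangle\ge0\quad\forall y\in K(u).\tag{1.1}$$
Its solution set is denoted by $\mathrm{SIQVI}(h,q+F,K)$.

Following the differential variational inequalities of Pang and Stewart [14], Li, Xiao, Huang and Cho [8] coupled (1.1) with a differential equation. We consider their differential inverse quasi-variational inequality (DIQVI) with identity coupling, that is, with $B=I$ and $G(t,x)=x$ in their notation:
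$$\dot x(t)=f(t,x(t))+u(t),\qquad u(t)\in \mathrm{SIQVI}(h,x(t)+F,K),\qquad x(0)=x_0.\tag{1.2}$$
A Carathéodory weak solution is a pair of an absolutely continuous $x$ and an integrable $u$ satisfying (1.2) almost everywhere on $[0,T]$.

Theorem 3.2 of [8] makes two monotonicity assumptions: $h$ is strongly monotone, and $(F,h)$ is a strongly monotone couple. In that regime (1.2) is a Lipschitz differential equation. Their Theorem 3.6 gives existence outside it, but says nothing about uniqueness. This raises the following question.

*If $h$ remains strongly monotone, how fast may the monotonicity of the couple degenerate before uniqueness is lost?*

Let $h$ be smooth, Lipschitz and strongly monotone, let $f$ be bounded and Lipschitz, and let $k$ be a Lipschitz constant of $u\mapsto P_{K(u)}z$ valid for all $z$. We assume that $F$ is Lipschitz and that, for some $\mu>0$ and all $u\ne v$,
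$$\langle F(u)-F(v),h(u)-h(v)\rangle\ \ge\ k|u-v|\,|h(u)-h(v)|+\frac{\mu\,|u-v|^2}{\ell(1/|u-v|)^2}.\tag{1.3}$$
Here $\ell$ is a slowly growing function, called a gauge (Definition 2.1). The answer, proved in Theorem 4.3, is as follows.

| The mapping $h$ | Uniqueness for all $f,F,K,x_0$ holds |
|---|---|
| not a gradient | if and only if $\int_1^\infty \frac{ds}{s\,\ell(s)^2}=\infty$ |
| a nonaffine gradient, $n\ge3$ | if and only if $\int_1^\infty \frac{ds}{s\,\ell(\ell(s))}=\infty$ |
| a gradient, with $h$ affine or $n\le2$ | for every gauge |

The second line is the main result. Its critical growth is that of a half-iterate of the logarithm, $\ell(\ell(s))\asymp\log s$. The composition arises because two solutions at distance $\delta$ are compared in the moving metric $Dh(u(t))$. Monotonicity absorbs the oscillations of this metric on time scales below roughly $1/\ell(1/\delta)$, while an energy estimate bounds its variation on the time scale $\tau$ by $\ell(1/\tau)$.

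Two uniqueness arguments were available previously. Osgood's theorem [6] gives sufficiency in the first line. Monotonicity in a fixed inner product settles the case of an affine gradient; see Brézis [3], Colli and Visintin [4] for doubly nonlinear equations, and Stewart [16] for differential variational inequalities with a symmetric coupling. Fixed inner products for compositions of monotone operators are studied in [15]. Ohta and Sturm [13] showed that convexity does not make gradient flows in non-Euclidean norms contractive. Quadratic forms that depend on the solution are used in uniqueness proofs by Mielke and Theil [10]. To our knowledge, neither direction of the composition criterion was known.

Section 2 collects auxiliary results. Section 3 proves uniqueness, and Section 4 shows that the criteria are necessary. Section 5 treats the Euler scheme of [8].

## 2. Preliminaries

The letters $c,C$ denote positive constants. They may depend on the data and on a bounded set containing the solutions considered. We write $a\asymp b$ if $ca\le b\le Ca$.

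**Definition 2.1.** A *gauge* is a continuous, nondecreasing, unbounded function $\ell:(0,\infty)\to[2,\infty)$ such that $\ell(s\ell(s))\le C_0\ell(s)$ for some $C_0$ and all $s$. We put
$$\psi(r)=r/\ell(1/r),\qquad \omega(r)=r\,\ell(1/r)^2,\qquad\psi(0)=\omega(0)=0.$$

**Lemma 2.2.** *Let $\ell$ be a gauge.*

1. *For every $\epsilon>0$, we have $\ell(Ms)\le C_\epsilon M^\epsilon\ell(s)$ for all $M\ge1$ and $s>0$.*
2. *For every real $a$, we have $\ell(s\ell(s)^a)\asymp\ell(s)$.*
3. *For every $\epsilon>0$, there is a smooth gauge $\tilde\ell\asymp\ell$ with $s\tilde\ell'\le\epsilon\tilde\ell$ and $s^2|\tilde\ell''|\le C\tilde\ell$.*

*Proof.* (1) Choose $M_0>1$ with $C_0\le M_0^\epsilon$. Then $\ell(M_0s)\le C_0\ell(s)$ for all large $s$. Iterate this inequality, and use monotonicity for the remaining $s$.

(2) For $a\ge0$, iterate the defining inequality. For $a<0$, put $r=s\ell(s)^a$. By (1), $\ell(s)\le C\ell(s)^{1/2}\ell(r)$. Hence $s\le Cr\ell(r)^{2|a|}$, and the first case gives $\ell(s)\le C\ell(r)$.

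(3) Convolve $y\mapsto\log\ell(e^y)$ with a mollifier of width $R$. By (1), the derivative of the result is at most $C(\log C_\eta+\eta R)/R$ for any $\eta>0$, and its second derivative is bounded. Take $\eta$ small and then $R$ large. ∎

In particular, $\psi$ is increasing and
$$\psi(r)\le r,\qquad\psi(2r)\le C\psi(r),\qquad \psi(r\ell(1/r))\asymp r .\tag{2.1}$$
Replacing $\ell$ by $\tilde\ell$ changes only $\mu$ in (1.3), and it does not affect the convergence of either integral in the table.

For $E\subset\mathbb R^n$, $\varphi:E\to\mathbb R$ and $P:E\to\mathbb R^n$, write
$$\beta(a,b)=\varphi(a)-\varphi(b)-\langle P(b),a-b\rangle .$$

**Lemma 2.3** ([2, Section 4, Theorem 4.11]). *Let $\omega_1$ be concave, strictly increasing and unbounded, with $\omega_1(0)=0$, and put $\Psi(r)=\int_0^r\omega_1^{-1}$. There is a convex $\Phi\in C^{1,\omega_1}(\mathbb R^n)$ with $(\Phi,\nabla\Phi)=(\varphi,P)$ on $E$ if and only if, for some $M>0$,*
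$$\beta(a,b)\ge M\Psi\big(|P(a)-P(b)|/M\big)\qquad\forall a,b\in E.$$

**Lemma 2.4.** *Suppose that $\beta(a,b)\ge c\big(|a-b|^2+\psi(|P(a)-P(b)|)^2\big)$ on $E$. Then there is a strongly convex $\Phi\in C^1(\mathbb R^n)$ with $\nabla\Phi=P$ on $E$ and*
$$\langle\nabla\Phi(a)-\nabla\Phi(b),a-b\rangle\ge c'\,\psi(|\nabla\Phi(a)-\nabla\Phi(b)|)^2\qquad\forall a,b\in\mathbb R^n.$$

*Proof.* Take $\omega_1(r)=\int_0^r\ell(1/s)^2ds$. By Lemma 2.2, $\omega_1\asymp\omega$ and $\Psi\asymp\psi^2$. Also $M\Psi(r/M)\le\Psi(r)/M$ for $M\ge1$. By (2.1), Lemma 2.3 therefore applies to the pair $(\varphi-\frac c2|\cdot|^2,\ P-c\,\mathrm{id})$.

Add $\frac c2|\cdot|^2$ to the extension. The result $\Phi$ is strongly convex and of class $C^{1,\omega_1}$. Apply the necessity part of Lemma 2.3 to $\Phi$ on $\mathbb R^n$, and add the inequalities for $(a,b)$ and $(b,a)$. ∎

The next lemma is a case of the Maschke–Pick–Berwald theorem (see [12]). We include a short proof.

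**Lemma 2.5.** *Let $n\ge2$, and let $V$ be smooth and not quadratic, with $\lambda I\le D^2V\le\alpha I$ and $\lambda>0$. Then there are a point $u_0$ and $D^2V(u_0)$-orthonormal vectors $e_1,e_2$ such that, for $\nu=e_1\cos\theta+e_2\sin\theta$, the function $\theta\mapsto D^3V(u_0)(\nu,\nu,\nu)$ has a nonzero third harmonic.*

*Proof.* Restrict $V$ to an affine plane on which it is not quadratic. If the third harmonic vanishes at every point, then
$$V_{ijk}=a_iV_{jk}+a_jV_{ik}+a_kV_{ij}$$
for some vector field $a$. Contraction with the inverse Hessian gives $a=-\nabla\log\rho$, where $\rho=(\det D^2V)^{-1/4}$. The symmetry $V_{ijkl}=V_{ijlk}$ now reads
$$\rho_{il}V_{jk}-\rho_{ik}V_{jl}+\rho_{jl}V_{ik}-\rho_{jk}V_{il}=0 .$$
Contracting in $j,k$ gives $\rho_{il}=\kappa V_{il}$ for a function $\kappa$. The symmetry of $\rho_{ilk}$ forces $\kappa$ to be constant, so $\rho-\kappa V$ is affine. Since $\rho$ is bounded and $V$ grows quadratically, $\kappa=0$ and $\rho$ is constant. Thus $a=0$, a contradiction. ∎

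## 3. Uniqueness of Carathéodory weak solutions to the DIQVI

Fix a gauge $\ell$. Our hypotheses are the following.

- **(H1)** $h$ is of class $C^\infty$, Lipschitz with constant $\alpha$, and strongly monotone with constant $\lambda>0$.
- **(H2)** $K$ has nonempty closed convex values, and $|P_{K(u)}z-P_{K(v)}z|\le k|u-v|$ for some $k\ge0$ and all $u,v,z$.
- **(H3)** $F$ is Lipschitz, and (1.3) holds for some $\mu>0$.
- **(H4)** $f$ is bounded and Lipschitz on $[0,T]\times\mathbb R^n$.

Condition (iii) of [8, Theorem 3.2] gives $\mathrm{Lip}(F-h)+\mathrm{Lip}(h-I)<1-k$, and hence (1.3) with a constant in place of $\ell$. The fixed point argument in the next lemma is of the type used in [11].

**Lemma 3.1.** *Under* (H1)–(H3), *problem* (1.1) *has exactly one solution $S(q)$. For $u=S(q)$ and $v=S(q')$,*
$$D(q,q'):=-\langle h(u)-h(v),q-q'\rangle\ge\mu\,\psi(|u-v|)^2.\tag{3.1}$$
*Consequently, for every $\rho>0$,*
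$$|u-v|^2\le\rho^2+\mu^{-1}\ell(1/\rho)^2D(q,q'),\tag{3.2}$$
$$|q-q'|\le\rho\ \Longrightarrow\ |u-v|\le C\omega(\rho).\tag{3.3}$$

*Proof.* Let $u$ solve (1.1) with the set frozen at $K(a)$. Let $v$ solve it with parameter $q'$ and the set frozen at $K(b)$. Put $y=q+F(u)$ and $y'=q'+F(v)$.

For $s>0$ we have $P_{K(a)}(y-sh(u))=y$. By (H2), $P_{K(b)}(y-sh(u))=y+e_s$ with $|e_s|\le k|a-b|$. Monotonicity of the normal cone of $K(b)$ gives
$$\langle-s(h(u)-h(v))-e_s,\ y+e_s-y'\rangle\ge0 .$$
Dividing by $s$ and letting $s\to\infty$, we obtain
$$\langle h(u)-h(v),\,q-q'+F(u)-F(v)\rangle\le k|a-b|\,|h(u)-h(v)|.\tag{3.4}$$
With $a=u$ and $b=v$, this gives (3.1) and uniqueness. Inequalities (3.2) and (3.3) follow by separating the cases $|u-v|\le\rho$ and $|u-v|>\rho$.

For existence, fix $q$ and put $w=h(u)$. The frozen problem reads
$$0\in q+F(h^{-1}(w))-\partial s_{K(a)}(-w),$$
where $s_{K(a)}$ is the support function. The right side is maximal monotone and coercive, so there is a solution $u=\mathcal T(a)$. By (3.4) and (1.3), $\mathcal T$ is single-valued and nonexpansive, and $|\mathcal T(a)-\mathcal T(b)|\le\max\{1,\kappa|a-b|\}$ for some $\kappa<1$. Hence $\mathcal T$ maps a large ball into itself, and Brouwer's theorem applies. ∎

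Thus $S$ is continuous with linear growth, and (1.2) is the equation $\dot x=f(t,x)+S(x)$. Its solutions exist and are of class $C^1$. We continue them past $T$ by setting $f(t,x)=f(T,x)$ for $t>T$.

The next lemma bounds the oscillation of the control by a quantity that telescopes over adjacent intervals.

**Lemma 3.2.** *Assume* (H1)–(H4) *with $h=\nabla V$. Let $(x,u)$ be a solution, and put*
$$w=h(u),\qquad b(t)=f(t,x(t)),\qquad E=V^*(w)+\langle b,w\rangle ,$$
*where $V^*$ is the convex conjugate of $V$. There is a constant $C$ such that, for all $J=[t_-,t_+]\subset[0,T]$ and $0<\tau\le1$, the number*
$$\Lambda(J,\tau)=E(t_-)-E(t_+)+C\big(|J|+\omega(\tau)\big)$$
*satisfies $\Lambda(J,\tau)\ge|J|$ and*
$$\sup_{0\le s\le\tau}\int_J|u(t+s)-u(t)|^2dt\le C\tau^2\ell(1/\tau)^2\Lambda(J,\tau).\tag{3.5}$$

*Proof.* Let $0\le s\le\tau$. By (3.3), $u$, $w$ and $E$ vary by $O(\omega(\tau))$ on intervals of length $\tau$. Moreover $\omega(\tau)^2\le C\tau$. Since $b$ and $\nabla V^*=h^{-1}$ are Lipschitz,
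$$x(t+s)-x(t)=s\big(b(t)+u(t)\big)+O(s\,\omega(\tau)),$$
$$\langle b(t)+u(t),\,w(t+s)-w(t)\rangle=E(t+s)-E(t)+O(\tau).$$
Hence $D_s(t):=D(x(t+s),x(t))$ satisfies $0\le D_s(t)\le s\big(E(t)-E(t+s)+C\tau\big)$. Integration gives
$$0\le\int_JD_s\le s^2\big(E(t_-)-E(t_+)+C\omega(\tau)\big)+Cs\tau|J|.$$
The case $s=\tau$ shows that $\Lambda\ge|J|$ once its constant is large enough. It follows that $\int_JD_s\le C\tau^2\Lambda$ for all $s\le\tau$. Now apply (3.2) with $\rho=\tau$. ∎

**Theorem 3.3.** *Assume* (H1)–(H4). *If $h$ is a gradient and*
$$\int_1^\infty\frac{ds}{s\,\ell(\ell(s))}=\infty,\tag{3.6}$$
*then the DIQVI* (1.2) *has exactly one Carathéodory weak solution.*

*Proof.* Let $(x,u)$ and $(y,v)$ be solutions. Put
$$d=x-y,\qquad R(t)=Dh(u(t)),\qquad N=\langle Rd,d\rangle^{1/2},$$
and suppose that $N(t_*)>0$.

For large $j$, choose $s_j$ with $\ell(s_j)=2^j$. Let $t_j$ be the last time before $t_*$ at which $N=1/s_j$. On $J_j=[t_{j+1},t_j]$ we have $N\ge1/s_{j+1}$, so $\ell(1/|d|)\le C\sigma$ with $\sigma=2^j$. Set
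$$\tau=\tau_j=\frac1{\sigma\ell(\sigma)},\qquad R_\tau(t)=\frac1\tau\int_0^\tau R(t+s)\,ds,\qquad N_\tau=\langle R_\tau d,d\rangle^{1/2}.$$
Then $\ell(1/\tau)\le C_0\ell(\sigma)$ and $|\log(N_\tau/N)|\le C\omega(\tau)$.

Write $h(u)-h(v)=H(u-v)$, where $H$ is the mean of $Dh$ on the segment $[v,u]$. The matrix $H$ is symmetric, and $|H-R|\le C\omega(|d|)$. With $D=D(x,y)$, we have
$$\tfrac12(N_\tau^2)'\le C(1+|R_\tau'|)|d|^2-D+|R_\tau-H|\,|d|\,|u-v|.$$
By (3.2), $|u-v|\le|d|+C\ell(1/|d|)\sqrt D$. Use Young's inequality and the boundedness of $\ell(1/|d|)\,\omega(|d|)$ to obtain
$$(\log N_\tau)'\le C\big(1+|R_\tau'|+\sigma^2|R_\tau-R|^2\big)\quad\text{on }J_j.$$

Let $\Lambda_j=\Lambda(J_j,\tau_j)$. Since $R_\tau'(t)=(R(t+\tau)-R(t))/\tau$, Lemma 3.2 gives
$$\int_{J_j}|R_\tau'|\le C\ell(1/\tau)\sqrt{|J_j|\Lambda_j}\le C\ell(\sigma)\Lambda_j,$$
$$\sigma^2\int_{J_j}|R_\tau-R|^2\le C\sigma^2\tau^2\ell(1/\tau)^2\Lambda_j\le C\Lambda_j .$$
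Therefore $\log(s_{j+1}/s_j)\le C\ell(2^j)\Lambda_j+C\omega(\tau_j)$. On $[s_j,s_{j+1}]$ we have $\ell(\ell(s))\ge\ell(2^j)$, so
$$\int_{s_j}^{s_{j+1}}\frac{ds}{s\,\ell(\ell(s))}\le C\big(\Lambda_j+\omega(\tau_j)\big).$$
The right sides are summable. Indeed, the energy differences telescope, the intervals $J_j$ do not overlap, and $\omega(\tau_j)\le C2^{-j/2}$. This contradicts (3.6). ∎

In the plane, the possibly large rotational part of the equation can be removed by following an auxiliary flow. This device is borrowed from the Doss–Sussmann transformation [5].

**Theorem 3.4.** *Assume* (H1)–(H4). *If $h$ is a gradient, and either $h$ is affine or $n\le2$, then* (1.2) *has exactly one Carathéodory weak solution.*

*Proof.* If $h$ is affine, apply (3.1) and Gronwall's lemma to $\langle Dh\,(x-y),x-y\rangle$. If $n=1$, then $S$ is nonincreasing and the same argument applies to $|x-y|^2$. Now let $n=2$ and $h=\nabla V$.

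(I) *Reduction.* The mapping $\mathcal B=-h\circ S$ is monotone, has linear growth, and is locally $\frac12$-Hölder. Mollify $\mathcal B$ and $f$, and put $S_\epsilon=h^{-1}(-\mathcal B_\epsilon)$. We show that the flows of $\dot x=f_\epsilon+S_\epsilon(x)$ have derivatives bounded independently of $\epsilon$, for bounded initial data and times in $[0,T]$. By nonlinear variation of constants, every solution of (1.2) is then the limit of the smooth trajectories from $x_0$, which proves uniqueness.

Along a smooth trajectory, put
$$b=f_\epsilon(t,x),\quad u=S_\epsilon(x),\quad v=b+u,\quad A=Dh(u)^{-1},\quad M=D\mathcal B_\epsilon(x).$$
The symmetric part of $M$ is positive semidefinite. If $d$ solves the linearized equation, then
$$b'=O(1),\qquad u'=-AMv,\qquad d'=-AMd+O(|d|).$$
The energy $e=V(-b)-V(u)+\langle h(u),v\rangle\asymp|v|^2$ satisfies $e'=-\langle Mv,v\rangle+O(|v|)$. Differentiating $\sqrt{e+\eta}$ and letting $\eta\downarrow0$ gives
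$$\int\gamma\,dt\le C,\qquad\text{where }\gamma=\langle Mv,v\rangle/|v|\text{, and }\gamma=0\text{ if }v=0 .$$
For $\Delta=\det(v,d)$ we have $\Delta'=-\operatorname{tr}(AM)\Delta+O(|d|)$, so
$$|\Delta|'\le-c\,(\operatorname{tr}M)|\Delta|+C|d|.\tag{3.7}$$

(II) *A partition.* Choose $r_\epsilon\in(0,1]$ so that $|v|\le2r_\epsilon$ implies $|u'|\le1$. Put $r_j=\max\{|v(t_j)|,r_\epsilon\}$ and $t_{j+1}=t_j+c_1r_j$. The Hölder bound shows that $|v-v(t_j)|\le r_j/2$ on $[t_j,t_{j+1}]$ for a small $c_1$ independent of $\epsilon$. Also $\sum r_j\le C$.

Let $N^2=\langle Dh(u)d,d\rangle$. On each interval we construct $\mathcal N$ with
$$|\log(\mathcal N/N)|\le Cr_j,\qquad \mathcal N'\le C(1+\gamma)\mathcal N+C(\operatorname{tr}M)|\Delta|.\tag{3.8}$$
If $r_j=r_\epsilon$, then $|u'|\le1$ and we take $\mathcal N=N$.

(III) *The remaining intervals.* Here $v$ stays within an angle $\pi/6$ of $v(t_j)$. Let $\mathsf J$ be rotation by $\pi/2$. Write $M=\rho\mathsf J+\tilde M$, choosing the scalar $\rho$ so that $\tilde Mv$ is parallel to $v$. In the basis $v,\mathsf Jv$, the matrix $\tilde M$ is triangular with positive semidefinite symmetric part. Hence
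$$|\tilde Mv|=\gamma,\qquad |v|\,|\tilde Md|\le\gamma|d|+C(\operatorname{tr}M)|\Delta|.$$

With $b$ frozen, consider the auxiliary flow
$$\dot U=-Dh(U)^{-1}\mathsf J(b+U),\qquad \dot Z=-Dh(U)^{-1}\mathsf JZ,\qquad (U,Z)(0)=(u,d).$$
It conserves $e$ and rotates $b+U$ with angular speed in $[1/\alpha,1/\lambda]$. So $b+U$ reaches the direction of $v(t_j)$ at a bounded signed time $\Theta(b,u)$, whose first derivatives are $O(1/|v|)$.

Let $\mathcal N^2$ be the value of $\langle Dh(U)Z,Z\rangle$ at time $\Theta$. Then $\mathcal N\asymp|d|$, and $\mathcal N$ is invariant under the auxiliary flow. Moreover,
$$\mathcal N^2=N^2+\chi,\qquad\chi=\int_0^\Theta D^3V(U)(\dot U,Z,Z)\,ds,$$
$$|\chi|\le C|v||d|^2,\qquad|\partial_d\chi|\le C|v||d|,\qquad|\partial_{(b,u)}\chi|\le C|d|^2.$$
By invariance, the term $\rho\mathsf J$ contributes nothing to the derivative of $\mathcal N$ along the actual motion. Thus
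$$(\mathcal N^2)'\le-2\langle\tilde Md,d\rangle+C(1+\gamma)|d|^2+C|v||d||\tilde Md|,$$
which proves (3.8).

Finally, (3.7) and (3.8) show that $W=\mathcal N+C_1|\Delta|\asymp|d|$ satisfies $W'\le C(1+\gamma)W$ when $C_1$ is large. The jumps of $\log W$ at the partition points sum to at most $C\sum r_j$. Hence $|d|$ grows by a bounded factor, as required. ∎

## 4. Nonuniqueness of Carathéodory weak solutions to the DIQVI

In both constructions below, $h$ is prescribed, $K\equiv\{0\}$, $f$ is constant and $x_0=0$. Problem (1.1) then reads $q+F(u)=0$. We take $\ell$ as in Lemma 2.2(3), with $\epsilon$ small.

**Theorem 4.1.** *Let $h$ satisfy* (H1) *and not be a gradient. If $\int_1^\infty ds/(s\ell(s)^2)<\infty$, then there are data satisfying* (H2)–(H4) *for which* (1.2) *has two solutions.*

*Proof.* Choose $u_0$ such that $H=Dh(u_0)$ is not symmetric. Put
$$M^{-1}=H^{-1}-H^{-\top}+\eta I,\qquad L=-H^{-1}M^{-1}.$$
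For small $\eta>0$, the symmetric part of $M$ is positive definite and $\operatorname{tr}L>0$.

Let $\mathcal A(w)=Mw/\ell(1/|w|)^2$ and $\mathcal A(0)=0$. Then $D\mathcal A(w)=(M+O(\epsilon))/\ell(1/|w|)^2$. At least half of any segment $[w,w']$ has norm at least $|w-w'|/4$. Hence, for small $\epsilon$, the mapping $\mathcal A$ is Lipschitz and
$$\langle \mathcal A(w)-\mathcal A(w'),w-w'\rangle\ge c\,\psi(|w-w'|)^2 .$$
So $F(u)=\mathcal A(h(u)-h(u_0))$ satisfies (H3) with $k=0$. Take $f=-u_0$. Then $x\equiv0$ is a solution.

Near $x=0$, with $w=h(S(x))-h(u_0)$, the equation reads
$$\dot x=H^{-1}w+O(|w|^2)=\ell(1/|w|)^2\big(Lx+o(|x|)\big),\qquad \ell(1/|w|)\asymp\ell(1/|x|).$$
We use Lyapunov's instability argument. The matrix $L$ has an eigenvalue with positive real part. For a generic small $\kappa>0$, the Lyapunov equation gives a quadratic form $Q$ with $DQ(x)Lx=\kappa Q(x)+|x|^2$. Following a growing solution of $\dot x=(L-\frac\kappa2I)x$ shows that $Q(x_*)>0$ for some $x_*$.

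In a small ball, wherever $Q>0$, we have
$$\dot Q\ge c|x|^2\ell(1/|x|)^2\ge c'\,Q\,\ell(Q^{-1/2})^2 .$$
By the integral hypothesis, solutions starting at small positive multiples of $x_*$ leave the ball of radius $r$ within a time $T(r)$ independent of the multiple, where $T(r)\to0$ as $r\to0$. Fix $r$ with $T(r)<T$ and let the multiple tend to zero. The Arzelà–Ascoli theorem gives a solution from $0$ that reaches $|x|=r$. ∎

**Theorem 4.2.** *Let $n\ge3$, and let $h=\nabla V$ satisfy* (H1) *and not be affine. If $\int_1^\infty ds/(s\ell(\ell(s)))<\infty$, then there are data satisfying* (H2)–(H4) *for which* (1.2) *has two solutions.*

*Proof.* We construct two curves from the origin and then interpolate the field along them by the gradient of a convex function. All asymptotics refer to small positive times.

(I) *Frames and scales.* Take $u_0,e_1,e_2$ from Lemma 2.5, and choose $e_0$ so that $e_0,e_1,e_2$ are $Dh(u_0)$-orthonormal. Put
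$$f=e_0-u_0,\qquad \bar u=u_0-te_0,\qquad\bar H=Dh(\bar u).$$
Continue $e_1,e_2$ smoothly to an $\bar H$-orthonormal pair that is $\bar H$-orthogonal to $e_0$. Let $\nu=e_1(t)\cos\theta+e_2(t)\sin\theta$ and $\xi=\partial_\theta\nu$.

Write $\mathcal C=D^3V(u_0)$. At $t=0$, the sum $\mathcal C(\nu,\nu,\nu)+\mathcal C(\nu,\xi,\xi)$ is a first harmonic in $\theta$. Hence there is a pure third harmonic $a(\theta)$ such that $a\,\mathcal C(\nu,\xi,\xi)$ has mean $4$. Let $\Pi(t,\theta)$ be the periodic primitive of $a\nu$ in $\theta$ with mean zero. Since
$$\partial_\theta\,\mathcal C(\Pi,\xi,\xi)=a\,\mathcal C(\nu,\xi,\xi)-2\,\mathcal C(\Pi,\nu,\xi),$$
there is a periodic function $\Gamma(\theta)$ with
$$\Gamma'=\mathcal C(\Pi,\nu,\xi)\big|_{t=0}-2.\tag{4.1}$$

Define $\delta,\sigma,g,\varepsilon,\theta$ as functions of $t$ by
$$t=\int_{1/\delta}^\infty\frac{ds}{s\,\ell(\ell(s))},\qquad\sigma=\ell(1/\delta),\qquad g=\ell(\sigma),\qquad\varepsilon=g/\sigma,\qquad\theta'=\sigma .$$
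Then $\delta'=g\delta$. For $Y=\delta,\sigma,g,\varepsilon$ we have $Y'=O(gY)$ and $Y''=O(g^2Y)$. The functions $\sigma$ and $g$ are nonincreasing in $t$, and $\varepsilon$ is nondecreasing. As $t\downarrow0$, we have $g\to\infty$, $g^j/\sigma\to0$ and $\sigma^j\delta\to0$ for every $j$.

(II) *The first curve.* Put
$$u=\bar u+\varepsilon\Pi,\qquad v=f+u=(1-t)e_0+\varepsilon\Pi,\qquad x(t)=\int_0^tv,\qquad p=-h(u),$$
$$z=\delta(1+\varepsilon\Gamma)\xi,\qquad H=Dh(u).$$
Direct differentiation and Taylor expansion give
$$u'=-e_0+ga\nu+o(1),\qquad H=\bar H+\varepsilon D^3V(\bar u)(\Pi,\cdot,\cdot)+O(\varepsilon^2),$$
$$z'=\delta\big[g(1+\Gamma')\xi-\sigma(1+\varepsilon\Gamma)\nu+O(1)\big],$$
$$u'',p''=O(g\sigma),\qquad z''=O(\sigma^2\delta).$$
Since $e_0,\nu,\xi$ are $\bar H$-orthogonal,
$$\langle p',v\rangle=1+o(1),\quad\langle p',z\rangle=o(\delta),\quad\langle Hz',v\rangle=O(g\delta),\quad\langle Hz,v\rangle=O(\varepsilon\delta).\tag{4.2}$$
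Using $\sigma\varepsilon=g$ and (4.1), we also get
$$\langle Hz',z\rangle=g\delta^2\big[1+\Gamma'-\mathcal C(\Pi,\nu,\xi)|_{t=0}+o(1)\big]=-g\delta^2(1+o(1)).\tag{4.3}$$
The negative sign in (4.3) is what allows the curves to separate while the field remains monotone.

We will also need
$$|u(t)-u(s)|\le C|t-s|\min\{g(t),\ \ell(1/|t-s|)\}.\tag{4.4}$$
As $g$ is nonincreasing, it suffices to prove this for $s<t$.

- If $t-s\le1/\sigma(t)$, then $\sigma\asymp\sigma(t)$ on $[s,t]$, because $(1/\sigma)'\to0$. So $|u'|\le Cg(t)$ there, and $g(t)\le\ell(1/(t-s))$.
- Otherwise $\varepsilon(s)\le\varepsilon(t)\le(t-s)\ell(1/(t-s))\le(t-s)g(t)$.

Both cases give (4.4).

(III) *The second curve.* Let $y=x+z$ and $\kappa=g\delta^2/2$. For a scalar $\zeta$, put
$$\tilde u=(1+\zeta)y'-f=u+z'+\zeta y',\qquad\eta=h(u)-h(\tilde u).$$
Determine $\zeta=\zeta(t)$ by
$$\langle\eta,y'\rangle=\langle p',z\rangle+\kappa'.\tag{4.5}$$
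The derivative of the left side in $\zeta$ is at most $-\lambda|y'|^2\le-c$. At $\zeta=0$, both sides are $O(g\delta)$ by (4.2). So there is a unique smooth solution, and $\zeta=O(g\delta)$. Thus
$$\eta=-Hz'-\zeta Hv+O(\sigma^2\delta^2).$$
Differentiating (4.5) gives $\zeta',\eta'=O(\sigma^2\delta)$. Together with (4.2), (4.3) and (4.5), this yields
$$\eta=O(\sigma\delta),\qquad\eta'=o(1),\qquad\langle\eta,v\rangle=O(\delta),\qquad\langle\eta,z\rangle=g\delta^2(1+o(1)).\tag{4.6}$$

(IV) *Convexity.* Assign to $x(t)$ the vector $P=p(t)$ and the value $\varphi=\int_0^t\langle p,v\rangle$. Assign to $y(t)$ the vector $P=p+\eta$ and the value
$$\varphi=\int_0^t\langle p,v\rangle+\langle p,z\rangle+\kappa .$$
By (4.5), the derivative of the latter value is $\langle p+\eta,y'\rangle$. We estimate $\beta$ for all pairs of points on these curves.

Since $u=\nabla V^*(-p)$, (4.2) and (4.4) give
$$\langle p(r)-p(s),v(r)\rangle=\int_s^r\langle p',v\rangle+O(|u(r)-u(s)|^2)=(1+o(1))(r-s).$$
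Integration in $r$ shows that $\beta(x(t),x(s))=(\frac12+o(1))(t-s)^2$.

The same formula holds for $\beta(y(t),y(s))$. Indeed, the additional integrands $\langle\eta(r)-\eta(s),y'(r)\rangle$ and $\langle p(r)-p(s),z'(r)\rangle$ are $o(|r-s|)$, by (4.6) and (4.4).

For mixed pairs we have the identities
$$\beta(y(t),x(s))=\beta(x(t),x(s))+\kappa(t)+\langle p(t)-p(s),z(t)\rangle,$$
$$\beta(x(s),y(t))=\beta(x(s),x(t))+(\langle\eta,z\rangle-\kappa)(t)-\langle\eta(t),x(s)-x(t)\rangle.$$
Evaluate the scales at $t$. Both middle terms equal $(\frac12+o(1))g\delta^2$. For the last terms there are two cases.

- If $|t-s|\le\delta^{1/2}$, they are $O(\delta|t-s|)$, by Taylor's formula, (4.2) and (4.6).
- If $|t-s|>\delta^{1/2}$, they are $O(\sigma\delta|t-s|)=o((t-s)^2)$, by (4.4) and (4.6).

In either case they are at most $\frac18(t-s)^2+C\delta^2$ in absolute value.

Put $\varrho=|t-s|$ for pairs on the same curve, and $\varrho=|t-s|+\delta(t)$ for mixed pairs. Since $g\to\infty$, we have proved that $\beta\ge c\varrho^2$ on a short interval $(0,t_0]$. In particular, the two curves are simple and disjoint there, so $\varphi$ and $P$ are well defined. Moreover, for any two such points $X,X'$, (2.1), (4.4) and (4.6) give
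$$|X-X'|\le C\varrho,\qquad\psi(|P(X)-P(X')|)\le C\varrho .$$
Thus the hypothesis of Lemma 2.4 holds.

(V) *Conclusion.* Let $\Phi$ be given by Lemma 2.4, and define
$$F=-(\nabla\Phi)^{-1}\circ(-h).$$
This mapping is Lipschitz because $\Phi$ is strongly convex. It satisfies (1.3) with $k=0$ by Lemma 2.4. Also $h(S(q))=-\nabla\Phi(q)$, so $S(x(t))=u(t)$ and $S(y(t))=\tilde u(t)$. Hence
$$x'=f+S(x),\qquad(1+\zeta)y'=f+S(y).$$
Reparametrize $y$ by $\int_0^t(1+\zeta)^{-1}$. We obtain two solutions from the origin that are disjoint for small positive times. Both extend to $[0,T]$. ∎

We can now state the complete answer.

**Theorem 4.3.** *Let $h$ satisfy* (H1), *and let $\ell$ be a gauge. The DIQVI* (1.2) *is uniquely solvable for all $x_0$ and all $K,F,f$ satisfying* (H2)–(H4) *if and only if one of the following holds:*

1. $\int_1^\infty ds/(s\,\ell(s)^2)=\infty$;
2. *$h$ is a gradient and* $\int_1^\infty ds/(s\,\ell(\ell(s)))=\infty$;
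3. *$h$ is a gradient, and either $h$ is affine or $n\le2$.*

*Proof.* Case (1) is sufficient by (3.3) and Osgood's theorem. Cases (2) and (3) are Theorems 3.3 and 3.4. If all three conditions fail, then Theorem 4.1 or Theorem 4.2 applies. ∎

Since $\ell(\ell(s))\le C\ell(s)^2$, the integral condition in (1) implies that in (2). Theorem 4.3 is therefore equivalent to the table in Section 1.

**Remark 4.4.** Let $n\ge3$, and consider gauges with the following forms for large $s$.

- For $\ell=(\log s)^a$ with $a>0$, a nongradient $h$ guarantees uniqueness exactly when $a\le\frac12$. A gradient $h$ guarantees it for every $a$.
- For $\ell=\exp((\log\log s)^a)$ with $a\ge1$, a gradient $h$ still guarantees uniqueness, since $\ell(\ell(s))=o(\log s)$.
- For $\ell=\exp((\log s)^b)$ with $0<b\le\frac12$, every nonaffine $h$ satisfying (H1) admits a counterexample. This happens although $S$ is locally Hölder continuous with every exponent below one.

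**Remark 4.5.** The identity coupling is used in Lemma 3.2 and Theorem 3.4. We make no claim about (2) or (3) for general mappings $B$ and $G$ in the model of [8].

## 5. Convergence of the Euler scheme for the DIQVI

For (1.2), the scheme (4.1) of [8], with step $\tau=T/N$, nodes $t_i=i\tau$ and parameter $\vartheta\in[0,1]$, is
$$x^{i+1}=x^i+\tau\big[f(t_{i+1},\vartheta x^i+(1-\vartheta)x^{i+1})+u^{i+1}\big],\qquad u^{i+1}=S(x^{i+1}),\qquad x^0=x_0 .$$
Let $\hat x^\tau$ and $\hat u^\tau$ be its piecewise linear and piecewise constant interpolants. Theorem 4.2 of [8] concerns subsequences and weak limits of the controls, and it assumes a bound on the increments of the iterates. In our setting no such bound is needed.

**Theorem 5.1.** *Assume* (H1)–(H4) *and one of the conditions* (1)–(3) *of Theorem 4.3. The scheme is solvable for all small $\tau$. For every choice of its iterates, $(\hat x^\tau,\hat u^\tau)$ converges uniformly to the unique solution of* (1.2) *as $\tau\to0$.*

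*Proof.* Since $S$ is continuous with linear growth and $f$ is bounded, Brouwer's theorem solves each step for small $\tau$. The discrete Gronwall inequality bounds the iterates, so the functions $\hat x^\tau$ are equi-Lipschitz. By continuity of $f$ and $S$, every uniform limit solves $\dot x=f(t,x)+S(x)$ with $x(0)=x_0$. Theorem 4.3 identifies this limit, and hence the whole family converges. Uniform continuity of $S$ on bounded sets gives $\hat u^\tau\to S(x)$ uniformly. ∎
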